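# Robust Empirical Likelihood When the Reference Model May Be Wrong

Claude

*Autonomous unpublished manuscript*

**Abstract:** The usual robust versions of the empirical likelihood estimator truncate the orthogonality functions and recenter them under a parametric reference model, so their consistency rests on that model being true. We determine when this can be avoided, for smooth, identified moment conditions, a compact convex parameter set, and i.i.d. data with added outliers. We give a necessary and sufficient condition for an estimator that is consistent throughout the moment model to have bias $O(\varepsilon)$ under $\varepsilon$-contamination of a regular reference model. The condition can hold even when no influence function of the model is bounded. Under it, an explicit estimator attains this bias and, on clean data, equals the empirical likelihood estimator with probability tending to one. If no influence function is bounded, no estimator has bias $O(\varepsilon)$ on more than a meagre set of nondegenerate laws. Whether or not the condition holds, we find the least bias compatible with prescribed robustness at the reference model. For a scalar target, we also find the sharp local trade-off between the two.

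**Keywords:** moment condition models; empirical likelihood; robustness; reference model; maximum bias

## 1. Introduction

Let $\mathcal X$ be a closed subset of $\mathbb R^m$, let $\Theta\subset\mathbb R^d$, and let $g:\mathcal X\times\Theta\to\mathbb R^\ell$, $\ell\ge d$, be a vector of orthogonality functions. Write $g_\theta:=g(\cdot,\theta)$ and $Qf:=\int f\,dQ$. The moment condition model is the union of the sets
$$\mathcal M_\theta:=\{Q \text{ probability measure on }\mathcal X:\ Qg_\theta=0\},\qquad\theta\in\Theta .$$
Its appeal is that $\theta$ can be estimated without specifying the law of the data. The Generalized Method of Moments (GMM) [1] and Empirical Likelihood (EL) [2] do so efficiently, and EL also has favorable higher-order properties [3]. The influence functions of both are linear in $g$, and hence unbounded in most applications.

The standard remedy is due to Ronchetti and Trojani [4]. One chooses a parametric *reference model* $\{P_\theta\}$ with $P_\theta\in\mathcal M_\theta$, truncates $g_\theta$ with Huber's function, and recenters the result under $P_\theta$. Lô and Ronchetti [5] carried this over to information-theoretic estimators. Keziou and Toma [6] carried it over to EL, and proved bounded influence and consistency assuming that the data follow the reference model. At other laws of $\mathcal M_\theta$ the truncated function is in general not centered, so the estimator is biased even on clean data. It is robust, but no longer semiparametric.

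This raises three questions. Can robustness at the reference model be had without losing validity on the moment model? Can the reference model be dispensed with? If validity must be given up, how much of it?

**Example 1** ([2], used in [6])**.** *A real random variable has mean $\theta$ and variance $v(\theta)>0$, where $v$ is a known smooth function. Thus $g(x,\theta)=(x-\theta,\ (x-\theta)^2-v(\theta))^\top$. When $\mathcal X$ is unbounded, no nonzero linear combination of these two functions is bounded.*

To our knowledge, earlier work does not answer these questions. Kitamura, Otsu and Evdokimov [7] prove minimax results over shrinking Hellinger neighborhoods. Rohatgi and Syrgkanis [8] need no reference model, but their error bound under a fraction $\varepsilon$ of outliers is of order $\sqrt\varepsilon$; related reweighting methods appear in [9,10]. The semiparametric theory of Shen [11] and Rieder [12] concerns bounded influence functions, which Example 1 lacks. Bonhomme and Weidner [13] and Armstrong and Kolesár [14] find optimal estimators under local misspecification, without gross errors.

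The answers turn on functions that are bounded *on one side only*. Under the smoothness and identification conditions of Assumption 1, we prove the following.

1. Consistency on the moment model forces a gross-error sensitivity of at least an explicit constant $\kappa\in(0,\infty]$. If $\kappa<\infty$, any pilot estimator, such as that of [6], can be modified to equal EL with probability tending to one on clean data. The sensitivity becomes at most the larger of the pilot's and $\kappa$, up to a factor arbitrarily close to one (Theorem 1, Corollary 1). In Example 1, $\kappa$ is finite.
2. Among nondegenerate laws at which the model has no bounded influence function, every estimator has infinite sensitivity outside a meagre set (Theorem 2). One must therefore choose where to be robust.
3. Suppose the reference model is weakly continuous. Among all estimators obeying a given continuous bound on the maximum bias at the reference model, a single one has the least asymptotic bias at every regular law of the moment model (Theorem 3).
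4. For a scalar target and a smooth reference model, we find the sharp local trade-off between sensitivity to outliers and sensitivity to an incorrect reference (Theorem 4). Estimators with a linear expansion can fall strictly short of it.

Several ingredients are borrowed. Lower bounds from overlapping neighborhoods go back to Huber [15] and He and Simpson [16], and the robustness of minimum distance estimators to Donoho and Liu [17]. Limiting the distance between two estimators is an idea of Efron and Morris [18]. That a second moment can certify a mean under added outliers is known from robust Gaussian mean estimation [19].

## 2. A Robust Version of Empirical Likelihood That Remains Semiparametric

### 2.1. Maximum Bias and One-Sided Bounds

The following assumption is in force throughout. We write $\|\cdot\|$ for the Euclidean norm and $P_n$ for the empirical measure. Probabilities are outer probabilities where necessary.

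**Assumption 1.**

(a) *$\Theta$ is compact and convex, and $g$ is measurable in $x$ and continuously differentiable in $\theta$. For a fixed $\alpha>2$, put $W(x):=1+\sup_\theta(\|g(x,\theta)\|^\alpha+\|\partial_\theta g(x,\theta)\|^2)$.*

(b) *For each $\theta$, $P_\theta\in\mathcal M_\theta$, $P_\theta W<\infty$, and $P_\theta(g_\theta g_\theta^\top)$ is nonsingular.*

(c) *If $Q\in\mathcal M_\theta$ and $QW<\infty$, there are arbitrarily small $s>0$ for which $(1-s)Q+sP_\theta$ lies in no $\mathcal M_{\theta'}$ with $\theta'\ne\theta$.*

Condition (c) holds if the sets $\mathcal M_\theta$ are disjoint. It also holds if $g$ is affine in $\theta$ and $P_\theta\partial_\theta g$ has rank $d$.

Let $\mathcal P$ be the set of *regular* laws: those $Q$ with $QW<\infty$ that lie in exactly one $\mathcal M_\theta$ and have $Q(g_\theta g_\theta^\top)$ nonsingular. By [3, Theorem 3.1], the EL estimator $\widehat\theta_n$ satisfies, under every $Q\in\mathcal P$,
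$$\widehat\theta_n\to\theta\ \text{ in probability},\qquad P_ng_{\widehat\theta_n}=O_P(n^{-1/2}).\tag{1}$$

Let $\mathcal N(Q,\varepsilon)$ be the set of laws $(1-\varepsilon)Q+\varepsilon\nu$, where $\nu$ is any probability measure on $\mathcal X$. An *estimator* is any sequence of statistics $T=(T_n)$. Its maximum asymptotic bias and its gross-error sensitivity at $Q\in\mathcal M_\theta$ are
$$B_T(Q,\varepsilon):=\inf\Big\{a\ge0:\ \lim_{n}\ \sup_{F\in\mathcal N(Q,\varepsilon)}F^{\otimes n}(\|T_n-\theta\|>a)=0\Big\},\qquad \gamma_T(Q):=\limsup_{\varepsilon\downarrow0}\frac{B_T(Q,\varepsilon)}\varepsilon .$$
The parameter $\theta$ attached to $Q$ is understood. Consistency at $Q$ means $B_T(Q,0)=0$. If $Q\in\mathcal M_\theta$, $Q'\in\mathcal M_{\theta'}$, and $\mathcal N(Q,\varepsilon)$ meets $\mathcal N(Q',\varepsilon')$, the triangle inequality gives
$$\|\theta-\theta'\|\le B_T(Q,\varepsilon)+B_T(Q',\varepsilon').\tag{2}$$

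The central object is the convex set
$$K_\theta:=\{t\in\mathbb R^\ell:\ t^\top g(x,\theta)\le1\text{ for all }x\in\mathcal X\},$$
the polar of $C_\theta:=\operatorname{conv}g(\mathcal X,\theta)$. By Assumption 1(b), no $t\neq0$ satisfies $t^\top g_\theta\le0$ on $\mathcal X$, so $0\in\operatorname{int}C_\theta$. Moreover $M:=\sup_\theta\sup_{t\in K_\theta}\|t\|$ is finite, since otherwise a limit of normalized vectors would be such a $t$.

For $Q\in\mathcal P$ with parameter $\theta$, define
$$\rho_Q(\theta'):=\max_{t\in K_{\theta'}}(-t^\top Qg_{\theta'}),\qquad b_Q(r):=\sup\{\|\theta'-\theta\|:\ \rho_Q(\theta')\le r\},$$
$$\kappa(Q):=\limsup_{r\downarrow0}\frac{b_Q(r)}r,\qquad\bar\kappa(Q):=\sup_{r>0}\frac{b_Q(r)}r .$$
Since $b_Q$ is bounded, $\kappa(Q)$ is finite if and only if $\bar\kappa(Q)$ is. In that case
$$\|\theta'-\theta\|\le\bar\kappa(Q)\,\rho_Q(\theta')\qquad\text{for all }\theta'\in\Theta.\tag{3}$$

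**Proposition 1.** *Let $Q\in\mathcal P$, $0<\varepsilon<1$ and $r=\varepsilon/(1-\varepsilon)$.*

1. *If $\mathcal N(Q,\varepsilon)$ meets $\mathcal M_{\theta'}$, then $\rho_Q(\theta')\le r$. If $\rho_Q(\theta')<r$, then it meets $\mathcal M_{\theta'}\cap\mathcal P$.*
2. *Every estimator $T$ consistent on $\mathcal P$ satisfies $B_T(Q,\varepsilon)\ge b_Q(r')$ for all $0\le r'<r$. In particular, $\gamma_T(Q)\ge\kappa(Q)$.*

**Proof.** If $(1-\varepsilon)Qg_{\theta'}+\varepsilon\nu g_{\theta'}=0$ and $t\in K_{\theta'}$, then $-t^\top Qg_{\theta'}=r\,\nu(t^\top g_{\theta'})\le r$.

Conversely, choose $\varepsilon'<\varepsilon$ such that $r'=\varepsilon'/(1-\varepsilon')$ exceeds $\rho_Q(\theta')$. The point $w=-Qg_{\theta'}/r'$ satisfies $\max_{t\in K_{\theta'}}t^\top w<1$. By the bipolar theorem, $w\in\operatorname{int}C_{\theta'}$, so $w=\nu g_{\theta'}$ for a finitely supported law $\nu$. Hence $(1-\varepsilon')Q+\varepsilon'\nu\in\mathcal M_{\theta'}$. Mixing in a little of $P_{\theta'}$, as in Assumption 1(c), gives a regular law that is still in $\mathcal N(Q,\varepsilon)$. Part 2 now follows from (2). $\square$

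The next proposition interprets $\kappa$. Put $G:=Q\,\partial_\theta g_\theta$. The influence functions that the model allows for estimating $u^\top\theta$ are the functions $t^\top g_\theta$ with $-G^\top t=u$.

**Proposition 2.** *Let $Q\in\mathcal P$ have parameter $\theta\in\operatorname{int}\Theta$. Then, with $\inf\emptyset=\infty$,*
$$\kappa(Q)\ \ge\ \sup_{\|u\|=1}\ \inf\Big\{\sup_{x}t^\top g(x,\theta):\ -G^\top t=u\Big\}.\tag{4}$$
*Equality holds if $\theta'\mapsto K_{\theta'}$ is Hausdorff continuous at $\theta$ and $\rho_Q$ is bounded away from zero outside every neighborhood of $\theta$.*

**Proof.** We have $Qg_{\theta+\Delta}=G\Delta+o(\|\Delta\|)$. The map $\theta'\mapsto K_{\theta'}$ is bounded with closed graph, and hence upper semicontinuous. With $L:=-G^\top K_\theta$, it follows that
$$\rho_Q(\theta+\Delta)\le\max_{z\in L}z^\top\Delta+o(\|\Delta\|),$$
with equality under Hausdorff continuity. The minimum of $\max_{z\in L}z^\top\Delta$ over unit vectors $\Delta$ is the radius of the largest centered ball in the compact convex set $L$.

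For $c>0$, we have $u/c\in L$ exactly when some $t$ satisfies $-G^\top t=u$ and $t^\top g_\theta\le c$. That radius is therefore the reciprocal of the right side of (4), which proves the inequality. Under the last hypothesis $b_Q(r)\to0$ as $r\to0$, so only small $\Delta$ matter and equality follows. $\square$

There is no absolute value in (4). If $\ell=d$, the vector $t$ is determined by $u$, and finiteness forces $g_\theta$ to be bounded. If $\ell>d$, one influence function may be bounded above and a different one bounded below.

### 2.2. Definition of the Estimator

Let $R_n$ be any $\Theta$-valued pilot estimator, for instance the robust EL estimator of [6]. The reference model enters only through $R_n$. Define
$$D_n(\theta):=\max_{t\in K_\theta}P_n\big[1-(1+t^\top g_\theta)_+^2\big]\ \in[0,1].$$
This is a concave program. It is a dual criterion of $\chi^2$ type, in the spirit of [20], with the multiplier restricted to $K_\theta$. Because of the restriction, outliers can hide only a limited amount of misfit.

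Fix $\lambda>0$ and a threshold $a_n\ge0$. If $D_n(\widehat\theta_n)\le a_n^2$, put $\widetilde\theta_n:=\widehat\theta_n$. Otherwise let $\widetilde\theta_n$ be any point with $D_n(\widetilde\theta_n)\le\inf_\Theta D_n+1/n$. The proposed estimator is
$$\widehat\theta_n^{\lambda}:=\widetilde\theta_n+H_{\lambda d_n}\big(R_n-\widetilde\theta_n\big),\qquad d_n:=\Big(D_n(\widetilde\theta_n)^{1/2}-a_n\Big)_+,\tag{5}$$
where $H_c(y):=y\min(1,c/\|y\|)$, with $H_c(0):=0$, is Huber's function. Thus the truncation acts on the difference of two estimators instead of on $g$. The estimator moves toward the pilot only to the extent that the data contradict the moment conditions.

### 2.3. Robustness and Consistency

For $Q\in\mathcal P$, put
$$\sigma_Q^2:=\sup_{\theta'}\max_{t\in K_{\theta'}}Q(t^\top g_{\theta'})^2,\qquad c_Q:=(3+2\sigma_Q^2)^{1/2},\qquad\lambda_Q:=2c_Q\bar\kappa(Q).$$

**Theorem 1.** *Let $Q\in\mathcal P$ have parameter $\theta$. Suppose the sample consists of $n-k$ i.i.d. observations from $Q$ and $k=k_n\le n/2$ arbitrary points of $\mathcal X$.*

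*(1) If $k=0$ and $\sqrt n\,a_n\to\infty$, then $\widehat\theta_n^\lambda=\widehat\theta_n$ with probability tending to one.*

*Suppose now that $\kappa(Q)<\infty$. There are variables $\zeta_n=O_P(a_n+n^{-1/2})$ and events of probability tending to one, both depending only on the clean observations, on which the following hold for all values of the outliers and of the pilot.*

*(2) For a constant $C$ depending only on $Q$ and $\lambda$,*
$$\|\widehat\theta^\lambda_n-\theta\|\le C\big(\sqrt{k/n}+\zeta_n\big).$$

*(3) If $\lambda>\lambda_Q$, then*
$$\|\widehat\theta_n^\lambda-\theta\|\le\max\left\{\|R_n-\theta\|,\ b_Q\!\left(\frac{k/(n-k)+\zeta_n}{1-\lambda_Q/\lambda}\right)\right\}.\tag{6}$$

**Proof.** Let $Q_n$ be the empirical measure of the clean observations, and put $r:=k/(n-k)\le1$. Define
$$\sigma_n^2:=\sup_{\theta'}\max_{t\in K_{\theta'}}Q_n(t^\top g_{\theta'})^2,\qquad \xi_n:=M\sup_{\theta'}\|(Q_n-Q)g_{\theta'}\|,\qquad V_n(\theta'):=Q_n\frac{g_{\theta'}g_{\theta'}^\top}{1+M^2\|g_{\theta'}\|^2}.$$
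The class $\{g_{\theta'}\}$ is Lipschitz in $\theta'$ with a square integrable constant, so $\xi_n=O_P(n^{-1/2})$ by [21, Example 19.7]. By the uniform law of large numbers, $\sigma_n^2\to\sigma_Q^2$, and $V_n$ converges uniformly to a continuous function that is positive definite at $\theta$. We work on the event where $2+2\sigma_n^2\le c_Q^2$ and $V_n(\theta)$ is invertible.

*An upper bound for $D_n$.* For all real $y$,
$$1-(1+y)_+^2\le-2y-\min(y^2,1)\le-2y-\frac{y^2}{1+y^2}.$$
Each outlier contributes at most $1/n$ to $D_n$. Maximizing the resulting quadratic in $t$ gives, whenever $V_n(\theta')$ is invertible,
$$D_n(\theta')\le\frac kn+J_n(\theta'),\qquad J_n(\theta'):=(Q_ng_{\theta'})^\top V_n(\theta')^{-1}Q_ng_{\theta'}.\tag{7}$$
If $k=0$, then (1) and (7) give $D_n(\widehat\theta_n)=O_P(1/n)$. So with probability tending to one, $\widetilde\theta_n=\widehat\theta_n$ and $d_n=0$. This proves part (1).

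*A lower bound for $D_n$.* Fix $\theta'$ and $t\in K_{\theta'}$, and put $y:=-t^\top Q_ng_{\theta'}$. For $s\in[0,1]$ we have $st\in K_{\theta'}$. At every outlier,
$$1-(1+s\,t^\top g_{\theta'})_+^2\ge-2s-s^2 .$$
At the clean points, we drop the positive part. This gives
$$D_n(\theta')\ge\frac{n-k}n\big\{2s(y-r)-s^2(1+\sigma_n^2)\big\}.$$
Since $y\le\sigma_n$, the choice $s=(y-r)_+/(1+\sigma_n^2)$ is allowed, and it yields $D_n(\theta')\ge(y-r)_+^2/c_Q^2$. Maximizing over $t$, we obtain
$$\rho_Q(\theta')\le r+\xi_n+c_QD_n(\theta')^{1/2}\qquad\text{for all }\theta'\in\Theta.\tag{8}$$

*Proof of part (2).* Put $\zeta_n:=\xi_n+c_Qa_n+(J_n(\theta)+1/n)^{1/2}$. By (7), (8) and the definition of $\widetilde\theta_n$,
$$d_n\le\sqrt{k/n}+\zeta_n,\qquad\rho_Q(\widetilde\theta_n)\le r+\zeta_n+c_Qd_n.\tag{9}$$
By (3) and (5), $\|\widehat\theta_n^\lambda-\theta\|\le\bar\kappa(Q)\rho_Q(\widetilde\theta_n)+\lambda d_n$. Together with (9) and $r\le 2k/n$, this proves part (2).

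*Proof of part (3).* Write $\widehat\theta_n^\lambda=(1-s)\widetilde\theta_n+sR_n$ with $s\in[0,1]$. Then
$$\|\widehat\theta_n^\lambda-\theta\|\le(1-s)\|\widetilde\theta_n-\theta\|+s\|R_n-\theta\|.\tag{10}$$

First suppose that $\|\widetilde\theta_n-\theta\|<\lambda d_n/2$. If $\widehat\theta_n^\lambda=R_n$, there is nothing to prove. Otherwise $\|\widehat\theta_n^\lambda-\widetilde\theta_n\|=\lambda d_n>0$, so $s>0$ and $\|\widehat\theta_n^\lambda-\theta\|\ge\|\widetilde\theta_n-\theta\|$. Substituting this into (10) gives $\|\widehat\theta_n^\lambda-\theta\|\le\|R_n-\theta\|$.

In the remaining case, (3) gives
$$c_Qd_n\le\frac{2c_Q}{\lambda}\|\widetilde\theta_n-\theta\|\le\frac{\lambda_Q}{\lambda}\rho_Q(\widetilde\theta_n).$$
By (9), $\rho_Q(\widetilde\theta_n)\le(r+\zeta_n)/(1-\lambda_Q/\lambda)$. Now (6) follows from (10) and the definition of $b_Q$. $\square$

For large $\lambda$, the second term in (6) matches the lower bound of Proposition 1, up to a small inflation of its argument. The match holds at every contamination level below one half.

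**Corollary 1.** *Suppose that $\sup_\theta P_\theta W<\infty$ and that the pilot satisfies $B_R(P_\theta,\varepsilon)\le C_0\varepsilon$ for all $\theta,\varepsilon$. The following are equivalent.*

(i) *Some estimator $T$ is consistent on $\mathcal P$ and satisfies $B_T(P_\theta,\varepsilon)\le C\varepsilon$ for a constant $C$ and all $\theta,\varepsilon$.*

(ii) $\sup_\theta\bar\kappa(P_\theta)<\infty$.

*In that case, let $a_n\to0$, $\sqrt n\,a_n\to\infty$ and $\lambda>\lambda_0:=\sup_\theta\lambda_{P_\theta}$. Then $\widehat\theta^\lambda$ satisfies (i), and for all $\theta$,*
$$\kappa(P_\theta)\le\gamma_{\widehat\theta^\lambda}(P_\theta)\le\max\Big\{\gamma_R(P_\theta),\ \frac{\kappa(P_\theta)}{1-\lambda_0/\lambda}\Big\}.$$

**Proof.** Under (i), Proposition 1 gives $b_{P_\theta}(r)\le B_T(P_\theta,r)\le Cr$ for $0<r<1$. Since $\Theta$ is bounded, (ii) follows.

Under (ii), $\lambda_0$ is finite. Consistency on $\mathcal P$ follows from Theorem 1(1). For a sample from $\mathcal N(P_\theta,\varepsilon)$ with $\varepsilon<1/2$, condition on which observations come from $\nu$. Then $k/n\to\varepsilon$, and (6) gives
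$$B_{\widehat\theta^\lambda}(P_\theta,\varepsilon)\le\max\{B_R(P_\theta,\varepsilon),\,b_{P_\theta}(r)\}\qquad\text{for all }r>\frac{\varepsilon}{(1-\varepsilon)(1-\lambda_0/\lambda)}.$$
For $\varepsilon\ge1/2$, the bias is at most $\operatorname{diam}\Theta$. This proves (i) and the upper bound. The lower bound is Proposition 1. $\square$

**Remark 1.** *A suitable pilot exists if the Kolmogorov distance between $P_\theta$ and $P_{\theta'}$ is at least a constant times $\|\theta-\theta'\|$. By the triangle inequality, the minimum distance estimator then has error $O_P(k/n+n^{-1/2})$ at the reference model [17]. With this pilot and the tuning of Corollary 1, the estimator (5) has three properties at once:*

- *At every regular law, it has the same limit distribution and stochastic expansions as EL.*
- *At the reference model, its error is $O_P(k/n+a_n)$, where $\sqrt n\,a_n$ may diverge arbitrarily slowly.*
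- *At any other regular law with $\kappa(Q)<\infty$, its error is $O_P(\sqrt{k/n}+a_n)$.*

*The number of outliers need not be known. Taking $a_n=0$ gives up the first property and replaces $a_n$ by $n^{-1/2}$ in the other two.*

### 2.4. Necessity of a Reference Model

In Example 1, $\kappa(Q)$ is finite at every regular $Q$ (Section 3). One might therefore hope for an estimator with finite sensitivity everywhere. None exists.

Let $\mathcal Z$ be the set of pairs $(Q,\theta)$ with $Q\in\mathcal M_\theta$ and $QW<\infty$. It is a complete metric space under the distance $\int W\,d|Q-Q'|+\|\theta-\theta'\|$. Call a pair *nondegenerate* if $\theta\in\operatorname{int}\Theta$ and $Q(g_\theta g_\theta^\top)$ is nonsingular. Say that it *admits a bounded influence function* if $Ag_\theta$ is bounded for some matrix $A$ with $AG=I_d$.

**Theorem 2.** *Let $T$ be any estimator. The nondegenerate pairs that admit no bounded influence function and have $\gamma_T(Q)<\infty$ form a meagre subset of $\mathcal Z$.*

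**Proof.** Let $E_N$ be the closure of the set of pairs with $B_T(Q,\varepsilon)\le N\varepsilon$ for $0<\varepsilon\le1/N$. The sets $E_N$, $N\ge1$, cover all pairs with finite sensitivity, and their boundaries are nowhere dense. It suffices to show that a nondegenerate pair in the interior of $E_N$ admits a bounded influence function.

Write $\|\cdot\|_1$ for the total variation norm. The normalization of $Q\vee Q'$ lies in both $\mathcal N(Q,\varepsilon)$ and $\mathcal N(Q',\varepsilon)$ once $\varepsilon\ge\|Q-Q'\|_1$. By (2) and passage to the closure, any two pairs of $E_N$ with $\|Q-Q'\|_1<1/N$ satisfy
$$\|\theta-\theta'\|\le2N\|Q-Q'\|_1.\tag{11}$$

Let $(Q,\theta)\in\operatorname{int}E_N$ be nondegenerate. Take $\Delta\in\mathbb R^d$ and a finitely supported signed measure $\sigma$ with $\sigma g_\theta=-G\Delta$. Since $0\in\operatorname{int}C_\theta$, there is a finitely supported measure $\nu_0\ge\sigma^-$ with $\nu_0g_\theta=0$. Put $\nu_1:=\nu_0+\sigma\ge0$, $\theta_0:=\theta$ and $\theta_1:=\theta+r\Delta$. As $r\downarrow0$,
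$$(Q+r\nu_i)g_{\theta_i}=o(r),\qquad i=0,1.$$

Choose a bounded vector function $q$ with $Q(g_\theta q^\top)=I_\ell$, for instance a linear transform of $g_\theta/(1+\|g_\theta\|)$. There are then vectors $z_i=o(r)$ such that the positive measures $(1+z_i^\top q)Q+r\nu_i$ integrate $g_{\theta_i}$ to zero. Let $Q_i$ be their normalizations. The pairs $(Q_i,\theta_i)$ tend to $(Q,\theta)$, so they lie in $E_N$ for small $r$. Also $\|Q_1-Q_0\|_1\le2r\|\sigma\|_1+o(r)$. Hence (11) gives $\|\Delta\|\le4N\|\sigma\|_1$.

Consider the seminorm $p(w):=\inf\{\|\sigma\|_1:\sigma g_\theta=w\}$ on $\mathbb R^\ell$, the infimum being over finitely supported $\sigma$. We have shown that $\|\Delta\|\le4Np(G\Delta)$. By the Hahn–Banach theorem, each functional $G\Delta\mapsto\Delta_j$ extends to a row vector $A_j$ with $|A_jw|\le4Np(w)$. Then $AG=I_d$, and $Ag_\theta$ is bounded because $p(g(x,\theta))\le1$. $\square$

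Finite sensitivity in such a model thus resembles superefficiency. It can be arranged on a chosen parametric family, but not at a typical law.

### 2.5. The Price of an Incorrect Reference Model

If $\kappa=\infty$, or if one insists on a sensitivity below $\kappa$, some inconsistency is unavoidable. We now determine how much. Nothing in this subsection requires $\kappa<\infty$.

#### 2.5.1. The Least Bias at Each Law

Let $\omega:\Theta\times[0,1]\to[0,\infty)$ be continuous, and nondecreasing in its second argument. Call $T$ *$\omega$-robust* if $B_T(P_\theta,\varepsilon)\le\omega(\theta,\varepsilon)$ for all $\theta,\varepsilon$. For a law $F$, define
$$\varepsilon_F(\theta):=\min\{\varepsilon\in[0,1]:F\ge(1-\varepsilon)P_\theta\},$$
$$f_F(z):=\sup_\theta\big\{\|z-\theta\|-\omega(\theta,\varepsilon_F(\theta))\big\},\qquad I(F):=\{z\in\mathbb R^d:f_F(z)\le0\}.$$

**Theorem 3.** *Suppose that $\theta\mapsto P_\theta$ is weakly continuous and that an $\omega$-robust estimator exists. Every $\omega$-robust $T$ satisfies*
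$$B_T(Q,0)\ge\operatorname{dist}(\theta,I(Q))\qquad\text{for all }\theta\text{ and all }Q\in\mathcal M_\theta\cap\mathcal P .$$
*A single $\omega$-robust estimator $T^*$ attains equality at all these laws.*

**Proof.** Let $T$ be $\omega$-robust and let $F$ be any law. Under $F$, each closed ball with center $\theta'$ and radius $\omega(\theta',\varepsilon_F(\theta'))+\eta$, $\eta>0$, contains $T_n$ with probability tending to one. These compact balls therefore have the finite intersection property, so $I(F)\ne\emptyset$. For $F=Q$, adding the balls with center $\theta$ and radius $B_T(Q,0)+\eta$ proves the inequality.

The construction of $T^*$ uses a lower confidence bound for a mixture proportion, as in [22], and an intersection of balls, as in Lepski's method [23]. Let $\varepsilon_n(\theta)$ be the least $\varepsilon\in[0,1]$ such that
$$P_n(A)+n^{-1/3}\ge(1-\varepsilon)P_\theta(A)\qquad\text{for all coordinate boxes }A.$$
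Define $f_n$ like $f_F$, with $\varepsilon_n$ in place of $\varepsilon_F$, and put $c_n:=(\min f_n)_+$. The set $I_n:=\{f_n\le c_n\}$ is a nonempty intersection of closed balls. Let $T_n^*$ be the Euclidean projection of $\widehat\theta_n$ onto $I_n$.

Suppose that, along a sequence of samples, $P_n$ converges vaguely to a measure dominated by a law $F$. We claim that
$$\limsup_nf_n(z)\le f_F(z)\qquad\text{for all }z.\tag{12}$$
Take near-maximizers $\theta_n$ in $f_n(z)$, and pass to a subsequence with $\theta_n\to\theta$ and $\varepsilon_n(\theta_n)\to\varepsilon$. Taking limits on bounded boxes with null boundaries gives $F\ge(1-\varepsilon)P_\theta$. Thus $\varepsilon\ge\varepsilon_F(\theta)$, and (12) follows from the continuity and monotonicity of $\omega$.

Every sequence of samples has a subsequence of this kind, and $I(F)\neq\emptyset$. Hence $c_n\to0$ uniformly over all samples. Boxes form a Vapnik–Chervonenkis class, so $\varepsilon_n(\theta)\le\varepsilon$ with probability tending to one, uniformly over $\mathcal N(P_\theta,\varepsilon)$. On that event $\|T_n^*-\theta\|\le\omega(\theta,\varepsilon)+c_n$. Therefore $T^*$ is $\omega$-robust.

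Now sample from $Q\in\mathcal M_\theta\cap\mathcal P$, and let $z_0$ be the point of $I(Q)$ nearest to $\theta$. Write $r_n(\theta')$ for the radii of the balls defining $I_n$. By (12), almost surely
$$\eta_n:=\sup_{\theta'}\big(\|z_0-\theta'\|^2-r_n(\theta')^2\big)_+\to0.$$
Let $z$ be the point of $I_n$ nearest to $z_0$. For $s\in(0,1)$ and every $\theta'$,
$$\|(1-s)z+sz_0-\theta'\|^2\le r_n(\theta')^2+s\big\{\eta_n-(1-s)\|z-z_0\|^2\big\}.$$
If $\|z-z_0\|^2>\eta_n$, a small $s$ would give a point of $I_n$ nearer to $z_0$. So $\operatorname{dist}(z_0,I_n)\to0$. Since projections are nonexpansive,
$$\|T_n^*-\theta\|\le\|\widehat\theta_n-\theta\|+\operatorname{dist}(\theta,I_n)\le\operatorname{dist}(\theta,I(Q))+o_P(1).\qquad\square$$

Theorem 3 makes no claim about outliers away from the reference model. The next result treats the two departures together, to first order.

#### 2.5.2. The Local Trade-Off

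Fix $\theta_0\in\operatorname{int}\Theta$ and a scalar target $u^\top\theta$. In this subsection, $B_T$ refers to that target. Write $P:=P_{\theta_0}$ and $g:=g_{\theta_0}$, and let $\|\cdot\|_2$ be the norm of $L^2(P)$.

**Assumption 2.**

(a) *The laws $P_\theta$ have positive densities $p_\theta$ with respect to a measure $\mu$. Near $\theta_0$, as maps into $L^2(\mu)$, $\theta\mapsto\sqrt{p_\theta}$ is continuously differentiable and $\theta\mapsto g_\theta\sqrt{p_\theta}$ is continuous.*

(b) *In $L^2(P)$, $p_\theta/p_{\theta_0}=1+(\theta-\theta_0)^\top S+o(\|\theta-\theta_0\|)$, and $P(SS^\top)$ is nonsingular.*

For $Q\in\mathcal M_\theta$, measure the error in the reference by the $\chi^2$ distance $\delta:=\|dQ/dP_\theta-1\|_{L^2(P_\theta)}$. Say that $T$ has *profile* $(\gamma,\beta,\bar\beta)\in[0,\infty)^3$ if, for every $\eta>0$,
$$B_T(Q,0)\le(\beta+\eta)\delta\qquad\text{and}\qquad B_T(Q,\varepsilon)\le(\gamma+\eta)\varepsilon+(\bar\beta+\eta)\delta$$
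whenever $Q\in\mathcal M_\theta$ and $\|\theta-\theta_0\|$, $\varepsilon$, $\delta$ are small enough. Thus $\gamma$ bounds the sensitivity to outliers. The constants $\beta$ and $\bar\beta$ bound the sensitivity to the reference, without and with outliers.

Let $\Pi$ be the orthogonal projection of $L^2(P)$ onto the complement of the span of $1,g_1,\dots,g_\ell$. Put $\Psi:=\{\psi\in L^2(P):P\psi=0,\ P(\psi S)=u\}$, and define
$$\beta_1(\gamma):=\max_{\pm}\ \inf\{\|\Pi\psi\|_2:\psi\in\Psi,\ \pm\psi\le\gamma\},\qquad\beta_2(\gamma):=\inf\{\|\Pi\psi\|_2:\psi\in\Psi,\ |\psi|\le\gamma\}.$$
Clearly $\beta_1\le\beta_2$. The second program is Hampel's problem [24] with the variance replaced by the distance from the orthogonality functions. The duality below is of the kind used in [25].

**Theorem 4.** *Suppose that Assumption 2 holds.*

1. *If an estimator has profile $(\gamma,\beta,\bar\beta)$, then $\beta\ge\beta_1(\gamma)$ and $\bar\beta\ge\beta_2(\gamma)$.*
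2. *If $\beta_2(\gamma)<\infty$ and $\eta>0$, some estimator, tuned to $\theta_0$ and $u$, has profile $(\gamma+\eta,\ \beta_1(\gamma)+\eta,\ \beta_2(\gamma)+\eta)$.*

**Proof.** (1) Take $\Delta\in\mathbb R^d$ and bounded functions $w,w'\ge0$. Put $h:=w-w'-\Delta^\top S$ and $\theta_r:=\theta_0-r\Delta$. Fix a bounded $q$ with $P(gq^\top)=I_\ell$. For small $r>0$, consider the positive measure
$$m_r:=(1-rw')P_{\theta_r}+r(w+w_r)P,\qquad w_r:=z_r^\top q+\|z_r\|\sup_x\|q(x)\|\ge0 .$$
Since $P(w_rg)=z_r$, we can choose $z_r$ so that $m_rg=0$. By Assumption 2(b),
$$dm_r/dP=1+r(h+w_r)+o(r)\ \text{ in }L^2(P),\qquad z_r\to-P(hg).$$
The normalization $Q_r$ of $m_r$ lies in $\mathcal M_{\theta_0}$, so $dQ_r/dP-1$ is in the range of $\Pi$. The distance of $Q_r$ from $P$ is therefore $\delta_r=r\|\Pi(h+w_r)\|_2+o(r)$.

The normalization of
$$P_{\theta_r}+r(w+w_r)P=m_r+rw'P_{\theta_r}$$
lies in both $\mathcal N(P_{\theta_r},rP(w+w_r))$ and $\mathcal N(Q_r,rP_{\theta_r}w')$. Apply (2) to the scalar target, divide by $r$, and let $r\downarrow0$. We obtain
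$$|u^\top\Delta|\le\gamma P(w+w')+\beta'\|\Pi h\|_2+C\|P(hg)\|,\tag{13}$$
where $C$ does not depend on $(\Delta,w,w')$. Here $\beta'=\bar\beta$ in general, and we may take $\beta'=\beta$ when $w'=0$.

The set $\mathcal U:=\{\phi+t^\top g:\ \Pi\phi=\phi,\ \|\phi\|_2\le\beta',\ \|t\|\le C\}$ is convex and weakly compact. The last two terms of (13) sum to $\max_{\psi\in\mathcal U}(-P(\psi h))$. So for each $(\Delta,w,w')$, some $\psi\in\mathcal U$ satisfies
$$P[w(\gamma-\psi)]+P[w'(\gamma+\psi)]+\Delta^\top\big(P(\psi S)-u\big)\ge0.\tag{14}$$
The left side is linear in $(\Delta,w,w')$, and affine and weakly continuous in $\psi$. By the minimax theorem [26], one $\psi\in\mathcal U$ satisfies (14) for all $(\Delta,w,w')$. Hence $\psi\in\Psi$, $|\psi|\le\gamma$ and $\|\Pi\psi\|_2\le\bar\beta$. This gives $\bar\beta\ge\beta_2(\gamma)$.

Restricting to $w'=0$ gives instead $\psi\in\Psi$ with $\psi\le\gamma$ and $\|\Pi\psi\|_2\le\beta$. Doing the same with $-u$ and changing the sign of $\psi$ handles the constraint $-\psi\le\gamma$. So $\beta\ge\beta_1(\gamma)$.

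(2) Fix a bounded vector function $\chi$ with $P\chi=0$ and $P(\chi S^\top)=I_d$. Choose $\psi_0\in\Psi$ with $|\psi_0|\le\gamma$ and $\|\Pi\psi_0\|_2\le\beta_2(\gamma)+\eta$. Choose also *bounded* $\psi_\pm\in\Psi$ with
$$\pm\psi_\pm\le\gamma+\eta,\qquad\|\Pi\psi_\pm\|_2\le\beta_1(\gamma)+\eta .$$
To obtain them, truncate a near-minimizer far out on its free side, and restore the linear constraints with a small combination of $1$ and $\chi$. We take versions for which these bounds hold everywhere.

For bounded $f$, the map $\theta\mapsto P_\theta f$ is continuously differentiable near $\theta_0$, with gradient $P(fS)$ at $\theta_0$. Thus $\theta\mapsto P_\theta\chi$ has a Lipschitz inverse on a small closed ball around $0$. Let $\vartheta(F)$ be this inverse evaluated at the projection of $F\chi$ onto the ball. Define
$$T_j(F):=u^\top\vartheta(F)+F\psi_j-P_{\vartheta(F)}\psi_j\quad(j\in\{-,0,+\}),\qquad T(F):=\operatorname{median}\{T_-(F),T_0(F),T_+(F)\}.$$
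The estimator is $T(P_n)$. It is a Lipschitz function of means of bounded variables, so it converges to $T(F)$ uniformly in $F$.

Let $F=(1-\varepsilon)Q+\varepsilon\nu$ with $Q\in\mathcal M_\theta$, and let $(\theta,\varepsilon,\delta)\to(\theta_0,0,0)$. Uniformly in $Q$ and $\nu$, we have $\vartheta(F)=\theta+O(\varepsilon+\delta)$ and $Q\psi_j\to0$. Since $P(\psi_jS)=u$,
$$T_j(F)-u^\top\theta=\varepsilon\,\nu\psi_j+(Q-P_\theta)\psi_j+o(\varepsilon+\delta).$$
Write $\Pi\psi_j=\psi_j-t_j^\top g$. Both $Q$ and $P_\theta$ center $g_\theta$, so the Cauchy–Schwarz inequality and Assumption 2(a) give
$$|(Q-P_\theta)\psi_j|\le\delta\,\|\psi_j-t_j^\top g_\theta\|_{L^2(P_\theta)}=\delta\big(\|\Pi\psi_j\|_2+o(1)\big).$$
The median lies between $T_-$ and $T_+$, which gives the bound for $\varepsilon=0$. It also satisfies $\min(T_-,T_0)\le T\le\max(T_+,T_0)$. Each of these two inequalities needs only a one-sided bound on $\nu\psi_\pm$, and together they give the bound for $\varepsilon>0$. $\square$

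**Remark 2.** *Suppose an estimator is consistent on the reference model and its limit satisfies $T(F)=u^\top\theta_0+F\psi+o(\|F-P\|_1)$, with $\psi$ bounded and $P\psi=0$. This is the kind of expansion behind the influence function analysis in [4,6]. Then $\psi\in\Psi$, and any profile has $\gamma\ge\sup|\psi|$. Considering the laws $(1+\delta h)P$, with $h$ bounded and in the range of $\Pi$, shows that $\beta\ge\|\Pi\psi\|_2\ge\beta_2(\gamma)$. Whenever $\beta_1(\gamma)<\beta_2(\gamma)$, every such estimator is therefore suboptimal, however the truncation is chosen.*

## 3. Examples

**The model of Example 1.** Let $\mathcal X=\mathbb R$, $Q\in\mathcal M_\theta\cap\mathcal P$ and $r=\varepsilon/(1-\varepsilon)$. If $(1-\varepsilon)Q+\varepsilon\nu$ has mean $\theta+\Delta$, its variance is
$$(1-\varepsilon)v(\theta)+\varepsilon\operatorname{Var}(\nu)+\Delta^2/r.\tag{15}$$
So $\mathcal N(Q,\varepsilon)$ meets $\mathcal M_{\theta+\Delta}$ exactly when $\Delta^2\le r\{v(\theta+\Delta)-v(\theta)\}+r\varepsilon v(\theta)$. By Proposition 1, $\bar\kappa(Q)\le\sup|v'|+\sup\sqrt v$, and at interior $\theta$,
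$$\kappa(Q)=\tfrac12\Big(|v'(\theta)|+\sqrt{v'(\theta)^2+4v(\theta)}\Big).$$
The simulations of [6] use $v(\theta)=2\theta$ and $\theta=1$, which gives $\kappa=1+\sqrt3$. Here $K_\theta$ is the ellipse $t_1^2+4t_2+4v(\theta)t_2^2\le0$, so $D_n$ is easy to compute.

The same argument applies to a mean vector $\theta$ with covariance matrix $\Sigma(\theta)$, after projecting on the direction of $\Delta$. If $\Sigma$ is $L$-Lipschitz in operator norm, then $\bar\kappa(Q)\le L+\|\Sigma(\theta)\|_{\rm op}^{1/2}$ in every dimension.

**A normal reference.** Take $v\equiv1$ and $P_\theta=N(\theta,1)$. Let $\bar X_n$, $s_n^2$ and $M_n$ be the sample mean, variance (with divisor $n$) and median. Put
$$T_n:=\operatorname{median}\Big\{\bar X_n-\tfrac14(s_n^2-1),\ M_n,\ \bar X_n+\tfrac14(s_n^2-1)\Big\}.$$
This estimator is root-$n$ consistent for the mean of every law with unit variance and finite fourth moment, symmetric or not.

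Under contamination of the normal, put $\Delta=\bar X_n-\theta$. The sample version of (15) gives, uniformly in the outliers,
$$|\Delta|-\tfrac14(s_n^2-1)\le\max_y\Big\{y-\frac{y^2}{4r}\Big\}+\frac\varepsilon4+o_P(1)\le\frac{5r}4+o_P(1).$$
The maximum bias of the median is $\Phi^{-1}((1+r)/2)\ge r\sqrt{\pi/2}>5r/4$. Hence, for every $\varepsilon<1/2$, the maximum bias of $T$ at the normal is at most that of the median, which is Huber's minimax value [15]. Semiparametric validity here costs nothing in maximum bias at the reference model.

In terms of Theorem 4, take $\theta_0=0$, $u=1$ and $\gamma=\sqrt{\pi/2}$. The functions $x\mp(x^2-1)/4$ show that $\beta_1(\gamma)=0$. The only $\psi\in\Psi$ with $|\psi|\le\gamma$ is $\gamma\operatorname{sign}(x)$, so $\beta_2(\gamma)=\sqrt{\pi/2-1}\approx0.756$. The gap in Remark 2 is strict.

**Linear instrumental variables.** Let $g=z(y-x^\top\theta)$, with $(x,y,z)$ unrestricted. Then $K_\theta=\{0\}$ and $\rho_Q\equiv0$. By Proposition 1, arbitrarily little contamination moves any estimator that is consistent on $\mathcal P$ to any point of $\Theta$. In this model a loss of validity of the kind incurred in [4,6] cannot be avoided, and Theorems 3 and 4 give its least possible size.

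## 4. Conclusions

Whether robustness in a moment condition model requires a correct reference model depends on the combinations of the orthogonality functions that are bounded on one side. When they identify the parameter at a linear rate, a pilot based on the reference model can be used without being trusted. The resulting estimator agrees with EL on clean data and loses essentially no robustness beyond what consistency forces. When they do not, some bias is unavoidable, and we have found its minimum. In either case, a model without bounded influence functions allows finite sensitivity only on a meagre set of nondegenerate laws.

The results concern independent observations and added outliers. They do not cover dependent data or the deletion of clean observations, and Theorem 4 is local and restricted to a scalar target.

## References

1. Hansen, L.P. Large sample properties of generalized method of moments estimators. *Econometrica* **1982**, *50*, 1029–1054.
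2. Qin, J.; Lawless, J. Empirical likelihood and general estimating equations. *Ann. Stat.* **1994**, *22*, 300–325.
3. Newey, W.K.; Smith, R.J. Higher order properties of GMM and generalized empirical likelihood estimators. *Econometrica* **2004**, *72*, 219–255.
4. Ronchetti, E.; Trojani, F. Robust inference with GMM estimators. *J. Econom.* **2001**, *101*, 37–69.
5. Lô, S.N.; Ronchetti, E. Robust small sample accurate inference in moment condition models. *Comput. Stat. Data Anal.* **2012**, *56*, 3182–3197.
6. Keziou, A.; Toma, A. A robust version of the empirical likelihood estimator. *Mathematics* **2021**, *9*, 829.
7. Kitamura, Y.; Otsu, T.; Evdokimov, K. Robustness, infinitesimal neighborhoods, and moment restrictions. *Econometrica* **2013**, *81*, 1185–1201.
8. Rohatgi, D.; Syrgkanis, V. Robust generalized method of moments: A finite sample viewpoint. arXiv:2110.03070.
9. Forneron, J.-J. Occasionally misspecified. arXiv:2312.05342.
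10. Zhang, L.; Singer, A. Robust moment-based estimation via spectral gradient reweighting. arXiv:2605.27718.
11. Shen, L.Z. On optimal B-robust influence functions in semiparametric models. *Ann. Stat.* **1995**, *23*, 968–989.
12. Rieder, H. Neighborhoods as nuisance parameters? Robustness vs. semiparametrics. arXiv:1412.1711.
13. Bonhomme, S.; Weidner, M. Minimizing sensitivity to model misspecification. *Quant. Econ.* **2022**, *13*, 907–954.
14. Armstrong, T.B.; Kolesár, M. Sensitivity analysis using approximate moment condition models. *Quant. Econ.* **2021**, *12*, 77–108.
15. Huber, P.J. Robust estimation of a location parameter. *Ann. Math. Stat.* **1964**, *35*, 73–101.
16. He, X.; Simpson, D.G. Lower bounds for contamination bias: Globally minimax versus locally linear estimation. *Ann. Stat.* **1993**, *21*, 314–337.
17. Donoho, D.L.; Liu, R.C. The "automatic" robustness of minimum distance functionals. *Ann. Stat.* **1988**, *16*, 552–586.
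18. Efron, B.; Morris, C. Limiting the risk of Bayes and empirical Bayes estimators, Part I: The Bayes case. *J. Am. Stat. Assoc.* **1971**, *66*, 807–815.
19. Diakonikolas, I.; Kamath, G.; Kane, D.M.; Li, J.; Moitra, A.; Stewart, A. Robustly learning a Gaussian: Getting optimal error, efficiently. In *Proceedings of the 29th ACM-SIAM Symposium on Discrete Algorithms*, 2018; pp. 2683–2702.
20. Broniatowski, M.; Keziou, A. Divergences and duality for estimation and test under moment condition models. *J. Stat. Plan. Inference* **2012**, *142*, 2554–2573.
21. van der Vaart, A.W. *Asymptotic Statistics*; Cambridge University Press: Cambridge, UK, 1998.
22. Blanchard, G.; Lee, G.; Scott, C. Semi-supervised novelty detection. *J. Mach. Learn. Res.* **2010**, *11*, 2973–3009.
23. Lepskii, O.V. On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* **1991**, *35*, 454–466.
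24. Hampel, F.R.; Ronchetti, E.M.; Rousseeuw, P.J.; Stahel, W.A. *Robust Statistics: The Approach Based on Influence Functions*; Wiley: New York, NY, USA, 1986.
25. Donoho, D.L. Statistical estimation and optimal recovery. *Ann. Stat.* **1994**, *22*, 238–270.
26. Sion, M. On general minimax theorems. *Pac. J. Math.* **1958**, *8*, 171–176.
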